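# The Minimax Rate of Hybrid Federated Learning with Nonsmooth Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning, many slow clients work in parallel while one fast server trains sequentially on a small amount of data. We show that for Lipschitz convex losses the two contributions multiply, and we determine the optimal gain. Suppose that in each round $n$ clients make $E$ subgradient calls each, and the server makes $K\ge\max\{E,m\}$ calls on $m$ fresh samples. The minimax error after $T$ rounds is of order $1/\sqrt{TS}$, or $1/(TS)$ under strong convexity, where $S=\min\{K,\ nE+m,\ m\min(T,\sqrt{TE})\}$. The upper and lower bounds match up to logarithmic factors, and up to constants when clients are plentiful. For example, when $E=m=1$, neither side alone can beat $T^{-1/2}$, whatever the number of clients or the speed of the server. Together they can attain $T^{-3/4}$, and no algorithm does better. The lower bound rests on a new function that is hard for both sides at once.**

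## I. Introduction

Distributed training and centralized training have opposite weaknesses. Clients collectively hold a great deal of data, but each can take only a few sequential steps per round. A server can take many sequential steps, but soon exhausts the information in its small dataset. Hybrid federated learning (FL) uses both, in the hope that each side will compensate for the other.

Yang and Shen [1] studied this architecture through CLG-SGD, in which the server aggregates the client models and then trains further on its own data. For smooth losses they obtained the same orders of convergence as local SGD, and gave a stepsize condition under which their bound is no worse. Bian et al. [2] treated non-IID clients and a server dataset that is renewed every round. In their rate, the client and server contributions add. These results leave open whether a hybrid system can be polynomially better than both of its parts, and what its best possible rate is.

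We answer both questions for Lipschitz convex losses, where the limitations of the two sides are most severe. In high dimension, adding clients does not reduce the number of sequential subgradient steps required [3], [4]. Without server data, accuracy $\epsilon$ takes order $1/\epsilon$ rounds and $1/\epsilon^2$ sequential steps [5]–[7]. The general lower bound of Woodworth et al. [4] charges only for the depth and size of the computation, so it does not detect that the deep part of the computation has little data. For smooth finite sums, Jin et al. [8] give trade-offs between full gradients and sampled components. Their technique solves subproblems to high accuracy, which is too costly for a client with a nonsmooth loss.

Our main result is that the best possible round is worth

$$
S=\min\{K,\ nE+m,\ mD\},\qquad D=\min\{T,\sqrt{TE}\}, \tag{1}
$$

steps of sequential SGD on fresh data, up to logarithmic factors. The first two terms are the known limits imposed by depth and by sample size. The third is new. It says that, with help from the clients, one server sample can do the work of $D$ samples and no more.

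The algorithm is assembled from known tools: per-sample Moreau smoothing [4], [9], accelerated variance reduction [10], [11], gradient sliding [12], inexact oracles [13], and multilevel estimation of Moreau gradients [14]. Computing anchors in parallel and corrections sequentially appears in [4] for smooth losses. The main new idea is in the lower bound, which combines the depth barrier of [3] and the communication barrier of [5], [9] in a single chain.

Section II defines the model, and Section III gives the algorithm. Section IV states the results, Section V proves them, and Section VI concludes.

## II. System Model and Problem Formulation

**The optimization problem.** Client $i\in[n]$ has data distribution $\nu_i$, and $\nu=\frac1n\sum_i\nu_i$. No similarity among the $\nu_i$ is assumed. We minimize

$$
f(x)=\mathbb E_{z\sim\nu}\,\ell(x;z)\quad\text{over}\quad \mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}.
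$$

Let $x^*$ be a minimizer and $f^*=f(x^*)$. Samples are accessed through an oracle. A *call* on sample $z$ at a point $x\in\mathbb R^d$ returns $\ell(x;z)$ and $\nabla\ell(x;z)$. Here $\nabla\ell$ is a fixed measurable choice of subgradient, which is part of the instance.

**Client phase.** In each of $T$ rounds, every client first makes up to $E$ adaptive calls. Each call is on a new sample from $\nu_i$ or on any sample that the client has used before. Clients do not communicate during this phase.

**Server phase.** The server then receives $m\ge1$ fresh IID samples from $\nu$ and makes up to $K$ adaptive calls on them. As in [2], this dataset is replaced every round. The server may remember all oracle answers, but cannot make calls on expired samples. A permanent server dataset is discussed in Section IV-A.

**Algorithms.** An algorithm may be randomized and may compute without limit. All machines may share everything they know after each phase. The output is a point $\hat x\in\mathcal X$. The minimax error of a class of instances is

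$$
\epsilon^*=\sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathbb E f(\hat x)-f^*.
$$

Unless stated otherwise, $n\ge2$ and $K\ge\max\{E,m\}$, so that $S\ge m$. The letters $c,C,C_1$ denote positive universal constants.

## III. Cascading Client Anchors and Server Replay

Clients and server share one local routine. Given a point $x$, a sample $z$ and a parameter $\lambda>0$, set $g_0=0$ and

$$
g_j=(1-\alpha_j)g_{j-1}+\alpha_j\nabla\ell(x-\lambda g_{j-1};z),\qquad \alpha_j=\frac2{j+1}. \tag{2}
$$

We write $g_j(x;z)$ for the result. It costs $j$ calls and approximates the gradient of a smoothed version of $\ell(\cdot;z)$. For $N=2^J$, define

$$
d_0=g_1,\qquad d_j=g_{2^j}-g_{2^{j-1}}\quad(1\le j\le J),
$$

so that $\sum_{j=0}^Jd_j=g_N$.

**Algorithm 1.** The inputs are $y_0=w_0\in\mathcal X$, integers $N=2^J$ and $\tau$, and $\lambda>0$. Put $b=\tau m$. For each epoch $k=1,\dots,N$, let

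$$
y=y_{k-1},\qquad w=w_{k-1},\qquad \theta=\frac2{k+3},\qquad \gamma=\frac{\lambda(k+2)}{16},
$$

and perform the following steps.

1. *Client action ($\tau$ rounds).* For each $j=0,\dots,J$, client $i$ averages $d_j(y;z)$ over $n_j=\lceil \tau E/(2^{j+1}(J+1))\rceil$ new samples. It uploads the sum $\hat g_i$ of these $J+1$ averages.
2. *Aggregation.* The server forms $\hat g=\frac1n\sum_i\hat g_i$.
3. *Server action ($\tau$ further rounds).* Set $v_0=w$. For $j=0,\dots,b-1$, take the next server sample $z_j$ and compute
$$
\begin{aligned}
x_j&=\theta v_j+(1-\theta)y,\\
e_j&=g_N(x_j;z_j)-g_N(y;z_j)+\hat g,\\
v_{j+1}&=\arg\min_{v\in\mathcal X}\Big\{\langle e_j,v\rangle+\frac{\|v-v_j\|^2}{2\gamma}+\frac{\|v-w\|^2}{2\gamma b}\Big\}.
\end{aligned}
$$
4. *Update.* With $\bar v=\frac1b\sum_{j=1}^bv_j$, set $y_k=\theta\bar v+(1-\theta)y$ and $w_k=(\bar v+v_b)/2$.

The output is $y_N$.

Thus the server replays the clients' computation on each of its own samples and uses the result to cancel that sample's noise. In each epoch, a client receives one vector, sends one vector, and makes $\sum_jn_j2^j\le\tau E/2+2N$ calls. The server makes at most $2Nm$ calls per round. The algorithm therefore runs in $2N\tau$ rounds, provided that

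$$
\tau E\ge4N,\qquad K\ge2Nm. \tag{3}
$$

## IV. Convergence Analysis

### A. Convex Loss Functions

**Assumption 1.** *For every $z$, the loss $\ell(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$.*

With $S$ as in (1), define

$$
\Lambda=1+\log(2S/m)\sqrt{\frac{S}{nE+m}}.
$$

We always have $\Lambda\le1+\log(2T)$, and $\Lambda\le2$ when $nE\ge S\log^2(2S/m)$.

**Theorem 1.** *Under Assumption 1,*

$$
\frac{c\,GB}{\sqrt{TS}}\le\epsilon^*\le\frac{C\Lambda\,GB}{\sqrt{TS}}.
$$

*The lower bound holds in dimension polynomial in $n,E,K,m,T$. If $E\le T$, it holds even for IID clients.*

With enough clients and server computation, the minimax error is therefore

$$
\Theta\Big(\frac{GB}{m^{1/2}E^{1/4}T^{3/4}}\Big)\quad\text{for }E\le T,
\qquad
\Theta\Big(\frac{GB}{m^{1/2}T}\Big)\quad\text{for }E\ge T.
$$

**Comparison with the two sides alone.** Both sides are needed for this gain, and so are repeated calls on each server sample.

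**Proposition 1.** *Under Assumption 1, for any $n\ge2$ and any $K$, the minimax error is at least*

- *$cGB/\sqrt{mT}$ if only the server makes calls;*
- *$cGB/D$ if only the clients make calls;*
- *$cGB/\sqrt{T(E+m)}$ if the server makes at most one call per sample.*

The last case includes CLG-SGD with a fresh sample at every server step, for all stepsizes. Take $E=m=1$, $K\ge\sqrt T$ and $n\ge\sqrt T\log^2(2T)$. All three restricted classes then have error $\Omega(GB\,T^{-1/2})$, whereas the minimax error is $\Theta(GB\,T^{-3/4})$.

**A permanent server dataset.** Suppose that the server keeps $m_s\ge T$ IID samples throughout training, as in [1]. Using $\lfloor m_s/T\rfloor$ of them per round gives error $O(GB/\sqrt{m_sD})$ for large enough $n$ and $K$. This improves on server-only training by a factor $\sqrt D$. Our matching lower bound does use the expiry of samples. For a permanent dataset we prove only $\Omega(GB/(D\sqrt{m_s}))$.

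### B. Strongly Convex Loss Functions

**Assumption 2.** *For every $z$, the loss $\ell(\cdot;z)$ is $\mu$-strongly convex on $\mathcal X$.*

The two assumptions force $B\le G/\mu$, so we state the result at a radius of that order.

**Theorem 2.** *Under Assumptions 1 and 2 with $B=G/(2\mu)$,*

$$
\frac{c\,G^2}{\mu TS}\le\epsilon^*\le\frac{C\Lambda^2G^2}{\mu TS}.
$$

*The upper bound holds for every $B$.*

In the example above, the optimal rate is $\Theta(G^2/(\mu T^{3/2}))$, compared with the usual $G^2/(\mu T)$.

## V. Proofs

### A. The Upper Bound in Theorem 1

Fix a sample and suppress it from the notation. Let

$$
h(x)=\min_u\Big\{\ell(u)+\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad
q_x(g)=\langle g,x\rangle-\ell^*(g)-\frac\lambda2\|g\|^2,
$$

where $\ell^*$ is the convex conjugate. We use the following standard properties of the Moreau envelope $h$. It is convex and $1/\lambda$-smooth, and $h\le\ell\le h+\lambda G^2/2$. Also, $h(x)=\max_gq_x(g)$, with maximizer $\nabla h(x)$. Since $q_x$ is strongly concave,

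$$
h(x)-q_x(g)\ge\tfrac\lambda2\|g-\nabla h(x)\|^2. \tag{4}
$$

**Lemma 1.** *For all $j\ge1$, $\|g_j(x)-\nabla h(x)\|\le4G/\sqrt j$. Moreover, with $g=g_N$ and $\delta=8\lambda G^2/N$, all $x,y\in\mathbb R^d$ satisfy*

$$
h(y)\ge h(x)+\langle g(x),y-x\rangle+\tfrac\lambda4\|g(x)-g(y)\|^2-2\delta, \tag{5}
$$

$$
h(y)\le h(x)+\langle g(x),y-x\rangle+\tfrac1\lambda\|y-x\|^2+\delta. \tag{6}
$$

*Proof.* Recursion (2) is a conditional gradient method on $q_x$, and we follow its usual analysis [15]. Let $u=x-\lambda g_{j-1}$ and $s=\nabla\ell(u)$. Convexity of $\ell^*$ and the identity $\ell^*(s)=\langle s,u\rangle-\ell(u)$ give

$$
q_x(g_j)\ge(1-\alpha_j)q_x(g_{j-1})+\alpha_j\Big[\ell(u)+\frac{\|u-x\|^2}{2\lambda}\Big]-\frac{\lambda\alpha_j^2}2\|s-g_{j-1}\|^2.
$$

The first term is absent when $j=1$. The bracket is at least $h(x)$, and $\|s-g_{j-1}\|\le2G$. Hence $\Delta_j=h(x)-q_x(g_j)$ satisfies

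$$
j(j+1)\Delta_j\le(j-1)j\Delta_{j-1}+8\lambda G^2.
$$

It follows that $\Delta_j\le8\lambda G^2/(j+1)$. By (4), this proves the first claim and shows that $\frac\lambda2\|g-\nabla h\|^2\le\delta$ everywhere.

Next, $q_y(g(x))=q_x(g(x))+\langle g(x),y-x\rangle$. Applying (4) at $y$ gives

$$
h(y)\ge h(x)-\delta+\langle g(x),y-x\rangle+\tfrac\lambda2\|g(x)-\nabla h(y)\|^2.
$$

The last term is at least $\frac\lambda4\|g(x)-g(y)\|^2-\delta$, which proves (5). Inequality (6) follows from smoothness and

$$
\langle\nabla h(x)-g(x),y-x\rangle\le\delta+\|y-x\|^2/(2\lambda).\qquad\blacksquare
$$

Write $F(x)=\mathbb E_\nu h(x;z)$ and $\bar g(x)=\mathbb E_\nu g_N(x;z)$. Lemma 1 gives $\|d_j\|\le10G\,2^{-j/2}$. The clients use independent new samples. Conditionally on the start of an epoch, $\beta=\hat g-\bar g(y)$ therefore has mean zero and satisfies

$$
\mathbb E\|\beta\|^2\le\frac1n\sum_{j=0}^J\frac{100G^22^{-j}}{n_j}
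\le\sigma^2:=\frac{200G^2(J+1)^2}{n\tau E}. \tag{7}
$$

**Lemma 2.** *Let $\Phi_k=\mathbb EF(y_k)-F(x^*)$ and $R_k=\mathbb E\|w_k-x^*\|^2$. In epoch $k$,*

$$
\Phi_k\le(1-\theta)\Phi_{k-1}+\frac{\theta}{\gamma b}(R_{k-1}-R_k)+\frac{\lambda b\sigma^2}{16}+3\delta.
$$

*Proof.* Note that $\theta\le1/2$ and $\theta\gamma\le\lambda/8$. Put

$$
x_j^+=\theta v_{j+1}+(1-\theta)y,\qquad V_j=\mathbb E_z\|g_N(x_j;z)-g_N(y;z)\|^2.
$$

Average (5) and (6) over $z$. Apply (6) from $x_j$ to $x_j^+$, and apply (5) from $x_j$ to $x^*$ and to $y$, with weights $\theta$ and $1-\theta$. Since

$$
x_j^+-x_j=\theta(v_{j+1}-x^*)+\theta(x^*-x_j)+(1-\theta)(y-x_j),
$$

we obtain

$$
\begin{aligned}
F(x_j^+)\le{}&\theta F(x^*)+(1-\theta)F(y)+\theta\langle\bar g(x_j),v_{j+1}-x^*\rangle\\
&+\frac{\theta^2}\lambda\|v_{j+1}-v_j\|^2-\frac\lambda8V_j+3\delta.
\end{aligned} \tag{8}
$$

Write $\bar g(x_j)=e_j-\zeta_j-\beta$. Given everything before $z_j$ is drawn, $\zeta_j$ has mean zero and second moment at most $V_j$. Consequently,

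$$
-\mathbb E\langle\zeta_j,v_{j+1}-x^*\rangle
=-\mathbb E\langle\zeta_j,v_{j+1}-v_j\rangle
\le\gamma\mathbb EV_j+\frac{\mathbb E\|v_{j+1}-v_j\|^2}{4\gamma}.
$$

Optimality of $v_{j+1}$ gives

$$
\begin{aligned}
\langle e_j,v_{j+1}-x^*\rangle\le{}&
\frac{\|v_j-x^*\|^2-\|v_{j+1}-x^*\|^2-\|v_{j+1}-v_j\|^2}{2\gamma}\\
&+\frac{\|w-x^*\|^2-\|v_{j+1}-x^*\|^2-\|v_{j+1}-w\|^2}{2\gamma b}.
\end{aligned}
$$

Substitute both bounds into (8). The coefficients of $V_j$ and $\|v_{j+1}-v_j\|^2$ are nonpositive because $\theta\gamma\le\lambda/8$. Averaging over $j$ and using convexity yields

$$
\begin{aligned}
\Phi_k\le{}&(1-\theta)\Phi_{k-1}+3\delta-\theta\,\mathbb E\langle\beta,\bar v-x^*\rangle\\
&+\frac\theta{2\gamma b}\mathbb E\big[2\|w-x^*\|^2-\|v_b-x^*\|^2-\|\bar v-x^*\|^2-\|\bar v-w\|^2\big].
\end{aligned}
$$

By (7),

$$
-\mathbb E\langle\beta,\bar v-x^*\rangle=-\mathbb E\langle\beta,\bar v-w\rangle
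\le\frac{\gamma b\sigma^2}2+\frac{\mathbb E\|\bar v-w\|^2}{2\gamma b}.
$$

Finally, $\|v_b-x^*\|^2+\|\bar v-x^*\|^2\ge2\|w_k-x^*\|^2$. ∎

**Lemma 3.** *Suppose that we are given $r>0$ and a point $x_{\rm in}\in\mathcal X$, independent of future samples, with $\mathbb E\|x_{\rm in}-x^*\|^2\le r^2$. Then $T$ rounds suffice for expected error at most $C_1\Lambda Gr/\sqrt{TS}$, where $C_1\ge1$.*

*Proof.* Averaged projected SGD with $Q$ fresh samples and stepsize $r/(G\sqrt Q)$ has expected error at most $Gr/\sqrt Q$. Its mean squared distance to $x^*$ is at most $2r^2$. Both facts follow by summing the usual one-step inequality. If $S<8m$, running it on the server with $Q=Tm$ proves the lemma.

Otherwise, run it for $\lfloor T/2\rfloor$ rounds to obtain $y_0=w_0$. Since $T\ge D\ge8$,

$$
\mathbb Ef(y_0)-f^*\le\epsilon_0:=Gr\sqrt{3/(Tm)},\qquad R_0\le2r^2.
$$

Let $N$ be the power of two in $(S/(16m),S/(8m)]$, and let $\tau=\lfloor T/(4N)\rfloor$. As $N\le D/8$, we have $\tau\ge T/(8N)$ and $\tau E\ge D^2/(8N)\ge8N$. Also $2Nm\le K$. Thus (3) holds, and Algorithm 1 fits in the remaining rounds.

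Multiply the inequality of Lemma 2 by $A_k=(k+2)(k+3)$. We have $A_k(1-\theta)=A_{k-1}$ and $A_k\theta/\gamma=32/\lambda$, so the sum over $k$ telescopes. Using $F\le f\le F+\lambda G^2/2$, we get

$$
\mathbb Ef(y_N)-f^*\le\frac{6\epsilon_0}{N^2}+\frac{64r^2}{\lambda bN^2}
+\lambda\Big(25G^2+\frac{Nb\sigma^2}{16}\Big).
$$

Choosing $\lambda$ to minimize the right side gives the bound

$$
\frac{6\epsilon_0}{N^2}+16r\sqrt{\frac{25G^2}{bN^2}+\frac{\sigma^2}{16N}}.
$$

Our parameters satisfy

$$
\frac{\epsilon_0}{N^2}\le Gr\sqrt{\frac{48}{TS}},\qquad
bN^2\ge\frac{TS}{128},\qquad
\frac{\sigma^2}N\le\frac{1600G^2(J+1)^2}{nTE}.
$$

Moreover, $J+1\le\log_2(2S/m)$, and $S\ge8m$ implies $nE\ge(nE+m)/2$. The lemma follows. ∎

Taking $x_{\rm in}=0$ and $r=B$ proves the upper bound in Theorem 1.

### B. The Lower Bounds in Theorem 1 and Proposition 1

Lower bounds for distributed nonsmooth optimization can be obtained by adding a function that requires many calls to one that requires many rounds [6]. This does not give the bound we need, because the server could solve the first while the clients solve the second. We instead build one chain with $P$ links of $P$ coordinates each. A client advances at most one coordinate per call. A server sample advances only $O(1)$ links on average, however often it is called.

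We work with $B=1$ and $G=3$. Rescaling gives the general case.

**The chain.** Fix integers $P\ge4$ and $M\ge1$, and set

$$
\epsilon=\frac1{P\sqrt M},\qquad \rho=\frac{\epsilon}{48(P^2+1)},\qquad \eta=\frac\rho{P+3}.
$$

Split the coordinates of $\xi\in\mathbb R^{P^2}$ into $P$ consecutive *links* of length $P$. Let $\bar\xi_j$ be the mean of link $j$, and put $\bar\xi_0=\epsilon$. For $\omega\in\{0,1\}^P$, define

$$
W_\omega(\xi)=\sum_{j=1}^P\omega_j[\bar\xi_{j-1}-\bar\xi_j]_+.
$$

Changing one coordinate changes at most two terms, in opposite directions. Hence

$$
|W_\omega(\xi)-W_\omega(\xi')|\le\|\xi-\xi'\|_1/P\le\|\xi-\xi'\|. \tag{9}
$$

Call the first index of each link a *gate*. Let $c_s=\omega_j$ if $s$ is the gate of link $j$, and let $c_s=1$ for all other $s\le P^2$. Set $c_{P^2+1}=\xi_{P^2+1}=0$. An index is *closed* if $c_s=0$.

Let $\xi^{<s}$ be $\xi$ with coordinates $s,s+1,\dots$ set to zero, and define

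$$
\psi_s(\xi)=W_\omega(\xi^{<s})-c_s\xi_s-s\rho,\qquad
\Psi_\omega=\max_{1\le s\le P^2+1}\psi_s.
$$

**Lemma 4.** *The function $\Psi_\omega$ is convex and $2$-Lipschitz. Furthermore:*

1. *$\Psi_\omega(\epsilon\mathbf 1)\le0$.*
2. *$\Psi_\omega\ge W_\omega-\epsilon/48$.*
3. *If $|\xi_s|\le\eta$ for all $s\ge\kappa$, then $\Psi_\omega=\max_{s\le\kappa}\psi_s$ in a neighborhood of $\xi$.*

*Proof.* Convexity is immediate, and the Lipschitz bound follows from (9).

For part 1, let $\xi=\epsilon\mathbf1$. Suppose that $s$ lies in link $j$ and is preceded by a fraction $\phi$ of that link. With $\omega_{P+1}=0$,

$$
W_\omega(\xi^{<s})=\omega_j(1-\phi)\epsilon+\omega_{j+1}\phi\epsilon.
$$

This is at most $\epsilon$, and it equals $c_s\epsilon$ at a gate, where $\phi=0$. Also $W_\omega(\xi)=0$. Thus every $\psi_s(\xi)$ is nonpositive.

Part 2 follows by taking $s=P^2+1$. For part 3, if $s>\kappa$, then (9) gives

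$$
\psi_s(\xi)-\psi_\kappa(\xi)\le P\eta+2\eta-\rho<0.\qquad\blacksquare
$$

**The instance.** We use $M$ copies of the chain, called *blocks*. Write $\mathbb R^d$ as a product of $MP^2$ copies of $\mathbb R^{d_0}$, indexed by $(a,s)\in[M]\times[P^2]$. In each factor draw a uniform unit vector $u_{a,s}$, independently. These directions are orthonormal. Put $\xi^a(x)=(\langle u_{a,s},x\rangle)_s$. A sample is a pair $z=(a,\omega)$, with loss

$$
\ell(x;z)=\max\{\Psi_\omega(\xi^a(x)),\ 3\|x\|-3\}.
$$

This loss is convex and $3$-Lipschitz. The oracle returns the subgradient of minimum norm. When $\|x\|>4$, the second term strictly dominates, because the first is at most $1+2\|x\|$.

Under $\nu_i$, the block $a$ is uniform and independent of $\omega$. The bits $\omega_j$ with $j\equiv i\pmod2$ are independent fair coins, and the other bits are zero. Since $n\ge2$, each bit equals one with probability at least $1/6$ under $\nu$. In the *IID variant*, every client samples from this mixture $\nu$.

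The point $x^\circ=\epsilon\sum_{a,s}u_{a,s}$ has norm one. Lemma 4 and telescoping over the links give

$$
f(x^\circ)\le0,\qquad
f(x)\ge\frac1{6M}\sum_{a=1}^M[\epsilon-\bar\xi^a_P(x)]_+-\frac\epsilon{48}. \tag{10}
$$

**Progress counters.** Draw in advance all server samples and the $TE$ samples that each client might use. For each block, define a counter $\pi_a$, initially zero, which is updated after every phase as follows.

Consider a machine that may make $Q\in\{E,K\}$ calls in the phase. Let $s_a$ be the first index greater than $\pi_a$ that is closed in every block-$a$ sample available to this machine. For a client, all $TE$ samples count as available. If the machine has no sample from block $a$, then $s_a=\pi_a+1$.

At the end of the phase, replace $\pi_a$ by the maximum of $\min\{\pi_a+Q,\ s_a-1\}$ over the machines active in that phase. The counters depend only on the samples, and not on the directions or the algorithm.

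**Lemma 5.** *Suppose that the final counters satisfy $\mathbb E\pi_a\le P^2/4$ for every $a$. If*

$$
d_0\ge96MP^2\big(T(nE+K)+1\big)/\eta^2,
$$

*then every algorithm has $\mathbb E[f(\hat x)-f(x^\circ)]\ge\epsilon/48$, even if its output may be anywhere in $\mathbb R^d$.*

*Proof.* Condition on the samples and on the algorithm's randomness. Consider an idealized run in which a machine's $k$-th call in a phase, if it concerns block $a$, is answered with $\Psi_\omega$ replaced by $\max_{s\le\kappa}\psi_s$, where

$$
\kappa=\min\{\pi_a+k,\ s_a\}.
$$

This truncated loss involves only the directions $u_{a,s}$ with $s\le\min\{\pi_a+k,\ s_a-1\}$, since index $s_a$ is closed. By induction over phases and calls, the point of the $k$-th call depends only on the directions with

$$
s\le\min\{\pi_a+k-1,\ s_a-1\}
$$

in each block $a$. In particular, it is independent of $u_{a,s}$ for $s\ge\kappa$ in the block being called. Likewise, the output is independent of every direction beyond the final counters.

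If $x$ is independent of $u_{a,s}$, Chebyshev's inequality gives

$$
\Pr\big[\|x\|\le4,\ |\langle u_{a,s},x\rangle|>\eta\big]\le\frac{16}{d_0\eta^2}.
$$

Take a union bound over the calls, the output, and the directions just identified. With probability at least $5/6$, none of these events occurs. In that case every idealized answer equals the true answer: this follows from Lemma 4(3) if $\|x\|\le4$, and from dominance of the norm term otherwise. The two runs then coincide.

Now remove the conditioning. By Markov's inequality, $\Pr[\pi_a>P^2-P]\le1/3$. So, for each $a$, with probability at least $1/2$ the true output satisfies either $\|\hat x\|>4$ or $\bar\xi^a_P(\hat x)\le\eta\le\epsilon/2$. Let $I_a$ indicate this event. Then

$$
f(\hat x)\ge\frac{\epsilon}{12M}\sum_aI_a-\frac\epsilon{48}.
$$

For $\|\hat x\|\le4$ this follows from (10), and for $\|\hat x\|>4$ it follows from $f(\hat x)>9$. Taking expectations proves the lemma. ∎

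The expectation in Lemma 5 includes the directions. For each algorithm, some fixed choice of directions is therefore at least as hard. We now treat the three terms of $S$.

**The term $mD$.** Each client has every second gate closed. A client phase therefore increases $\pi_a$ by at most $\min\{E,2P\}$.

In a server phase, let $q\sim\mathrm{Bin}(m,1/M)$ be the number of samples from block $a$. If $q=0$, the counter does not move. Otherwise, let $Y$ be the number of consecutive gates after $\pi_a$ that are open in at least one of these samples. The counter increases by at most $(Y+1)P$.

The new samples are independent of the current counter. Given $q$ and the parities of the samples, each gate is closed in all of them with probability at least $2^{-q}$, independently across gates. Hence $\mathbb E[Y+1\mid q]\le2^q$. For $M\ge m$, the expected increase is at most

$$
P\,\mathbb E[2^q\mathbf1_{q\ge1}]\le2P\,\mathbb E[2^q-1]
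=2P\big((1+1/M)^m-1\big)\le\frac{4Pm}M.
$$

Summing over the rounds gives

$$
\mathbb E\pi_a\le T\min\{E,2P\}+\frac{4PTm}M. \tag{11}
$$

Choose $P=16\lceil D\rceil$ and $M=\lceil32Tm/P\rceil$. Since $P\le16T$, we have $M\ge2m$. Each term in (11) is at most $P^2/8$. Moreover,

$$
P^2M\le64TmP\le2048\,TmD.
$$

Lemma 5 now gives error at least $c/\sqrt{TmD}$. When $E\le T$, we needed only the bound $E$ on client progress, so the IID variant also works.

**The term $K$.** Choose $M=1$ and $P=4\lceil\sqrt{T(E+K)}\rceil$. In either variant, $\pi_1\le T(E+K)\le P^2/16$. Lemma 5 gives error at least $c/\sqrt{T(E+K)}$ for every $K$. This is of order $1/\sqrt{TK}$ when $K\ge E$.

**The term $nE+m$.** We use the standard two-point argument. Let $\ell(x;z)=|x-z|$ on $\mathbb R$. On every machine, $z\in\{-1,1\}$ has the same mean, which is either $p$ or $-p$, where

$$
p=\frac1{4\sqrt{T(nE+m)}}.
$$

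The algorithm sees at most $T(nE+m)$ samples. Each contributes at most $3p^2$ to the Kullback–Leibler divergence between the two cases. By Pinsker's inequality, their total variation distance is less than $1/3$. In one of the two cases, the output therefore fails to have the sign of the mean with probability at least $1/3$. Such an output has error at least $p$ relative to the global minimizer, which is $1$ or $-1$.

These three bounds complete the proof of Theorem 1. ∎

*Proof of Proposition 1.* For the server alone, use the two-point argument with $Tm$ samples. For the clients alone, use Lemma 5 with $M=1$ and $P=16\lceil D\rceil$. For one call per server sample, use the bound $c/\sqrt{T(E+K)}$ with $K=m$. ∎

For the permanent dataset of Section IV-A, take $P=16\lceil D\rceil$ and $M=8m_s$. A given block occurs in the dataset with probability at most $1/8$. If it does not occur, only the clients advance its counter. Thus $\mathbb E\pi_a\le P^2/8+P^2/8$, and Lemma 5 gives the stated bound.

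### C. Proof of Theorem 2

**Upper bound.** We restart the method of Lemma 3. Let $S(t)$ denote (1) at horizon $t$, and set

$$
U_k=2^kS(2^k),\qquad r_k=\frac{4C_1\Lambda G}{\mu\sqrt{U_k}},
$$

where $\Lambda$ is evaluated at horizon $T$. Then $U_0=m$ and $U_k\le4U_{k-1}$, so $r_{k-1}\le2r_k$. We show that stage $k$, which lasts $2^k$ rounds, ends with expected error at most $\mu r_k^2/2$. By strong convexity, its mean squared distance to $x^*$ is then at most $r_k^2$.

Stage $0$ runs projected SGD on the server's $m$ samples. With the stepsizes and weighted averaging of [16], its expected error is at most $2G^2/(\mu(m+1))\le\mu r_0^2/2$.

Stage $k\ge1$ applies Lemma 3 to the previous output. Since $\Lambda$ is nondecreasing in the horizon, its expected error is at most

$$
\frac{C_1\Lambda G\,r_{k-1}}{\sqrt{U_k}}\le\frac{\mu r_k^2}2.
$$

The last stage that fits in $T$ rounds has $2^{k+2}>T$. Hence $U_k\ge TS/16$, which proves the upper bound.

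**Lower bound.** Rescale the instances of Section V-B to Lipschitz constant at most $G/2$ and radius $r$. Each has a point $x^\circ$ of norm $r$. For a universal $c\le1/2$, every algorithm with unrestricted output satisfies

$$
\mathbb Ef(\hat x)-f(x^\circ)\ge\frac{cGr}{\sqrt{TS}}
$$

on one of these instances.

Add to every loss the known function that equals $\mu\|x\|^2/2$ on $\mathcal X$ and $\mu B\|x\|-\mu B^2/2$ outside it, and add its gradient to the oracle's subgradient. Since $B=G/(2\mu)$, the new losses satisfy Assumptions 1 and 2. Their oracle can be simulated from the original one.

The added function is nonnegative, so for $r\le B$ the new error is at least $cGr/\sqrt{TS}-\mu r^2/2$. Choosing $r=cG/(\mu\sqrt{TS})\le B$ gives $c^2G^2/(2\mu TS)$. ∎

## VI. Conclusions

For nonsmooth convex losses, hybrid FL can be polynomially better than both of its parts. Clients multiply the value of each server sample by up to $\min\{T,\sqrt{TE}\}$, and no larger factor is possible when the server dataset is renewed every round. Together with the limits imposed by server speed and total data, this determines the minimax rate in both the convex and the strongly convex case.

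Three questions remain open: whether the logarithmic factor is needed when clients are scarce, what the exact rate is for IID clients when $E>T$, and how much more a server can gain by returning to the same samples in later rounds.
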